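# Parallel Approximation Guarantees for Minimum-Weight k-Trees and Prize-Collecting Salesmen with Several Quotas

Claude

*Autonomous unpublished manuscript*

**Abstract**

A salesperson carries $t$ products and has a separate quota for each. Every city on an undirected map will buy a known amount of each product. We ask for a shortest tour, or a shortest tree, whose cities meet all the quotas. The case $t=1$ contains the $k$-MST problem.

For every fixed $t$ and $\epsilon>0$ we give a deterministic $(2+\epsilon)$-approximation that runs in polylogarithmic parallel time with polynomial work. It applies to trees, to tours, and to the prize-collecting salesman problem of Balas, and it meets every quota in full. The ratio is independent of $t$, while the degree of the polynomial depends on $t$ and $\epsilon$. For one quota and polynomially bounded integer data we obtain the ratio $5+\epsilon$, for trees and tours, with nearly linear work. In sequential polynomial time we obtain $1.993$ for trees, for every fixed $t$. We do not lower the best sequential ratio for a single quota.

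**Keywords:** Approximation, parallel algorithms, $k$-MST, Prize Collecting Traveling Salesman Problem.

## 1 Introduction

**The problem.** A salesperson who sells only brushes can rank cities by a single number. One who also has quotas for combs and mirrors cannot, and planning a separate trip for each product may triple the distance traveled.

Formally, we are given a connected undirected graph with $n$ vertices, $m$ edges, non-negative integer edge lengths and a root $r$. We are also given value functions $q_1,\dots,q_t:V\to\mathbb Z_{\ge0}$ and integer quotas $Q_i\le q_i(V)$. Numbers are written in binary. The *$t$-quota tree problem* asks for a shortest tree containing $r$ whose vertex set $U$ has $q_i(U)\ge Q_i$ for all $i$. The *$t$-quota tour problem* asks for a shortest closed walk through $r$ with the same property. One quota with unit values gives the rooted $k$-MST and $k$-TSP. In the prize-collecting problem (PCTSP) of Balas [Bal89], the tour must meet a quota and also pays a penalty for each vertex it misses.

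**Existing work.** Awerbuch, Azar, Blum and Vempala [AABV98] gave an $O(\log^2k)$ approximation for the $k$-MST, with similar bounds for the quota tour problem and the PCTSP. They also remarked on the suitability of their method for distributed implementation. Constant ratios followed in [BRV99, Gar96, AK06], and Garg [Gar05] reached 2 for both the $k$-MST and the $k$-TSP. Gholami, Hajiaghayi, Jabbarzade, Mahdavi and Yun [GHJ+26] recently proved the ratio $1.94281$ for the $k$-MST, and sketched a refinement to $1.93135$.

These constant-ratio algorithms rest on the growth process of Goemans and Williamson [GW95], which handles its events one after another. When the vertices to be connected are given in advance, good parallel approximations are known [PS00]. We know of no earlier algorithm for the $k$-MST with constant ratio, polylogarithmic parallel time and polynomial work.

For several quotas, uniting $t$ separate solutions multiplies the ratio by $t$. The related covering Steiner problem, where $t$ is unbounded, has polylogarithmic approximations [KRS02].

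**Results of this paper.** We strengthen the guarantees of [AABV98] and their successors in two directions: parallel time and the number of quotas. We write NC for deterministic computation in polylogarithmic time and polynomial work.

- For fixed $t$ and $\epsilon$, the $t$-quota tree and tour problems and the PCTSP have $(2+\epsilon)$-approximations in NC (Theorems 3 and 4). For tours this matches Garg's sequential one-quota ratio up to $\epsilon$.
- For one quota and polynomially bounded integer data, trees and tours have $(5+\epsilon)$-approximations in polylogarithmic time and nearly linear work (Theorem 5).
- For fixed $t$, the $t$-quota tree problem has a sequential polynomial-time $1.993$-approximation (Theorem 6).

Several ingredients come from earlier work. Growth in geometric phases was used for distributed Steiner forests in [LP14], and roots are chosen after the growth in [ABHK11]. Guessing a few vertices of the optimum is from [AK06], and comparing a tree with an optimal walk is from [CGRT03]. Buying pieces of a tree, and valuing them by the growth assigned to their vertices at different prices, appears in [GHJ+26]. Our greedy analysis follows [Zel96], with an exponential potential as in [You95].

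## 2 The k-MST problem with several quotas

It is enough to treat rooted problems, because all roots can be tried in parallel. A tree on more than $k$ vertices can be cut down to exactly $k$. We freely use the standard NC algorithms for shortest paths, minimum spanning forests, prefix sums and Euler tours of trees [JaJ92].

The solution has two parts. The first computes in parallel a *share* for each vertex. The shares pay for a tree, and if any set of vertices is later joined to the root by other means, all of their shares are refunded. The second part buys small pieces of trees whose refunds cover their cost. It does so for many ways of pricing the quotas at once.

We begin with the shares. Assume that lengths are positive, polynomially bounded integers. Fix $\delta\in(0,1]$, a set $S\ni r$, and a polynomially bounded $\rho\ge1$ such that

> **(H)** every vertex can be reached from $r$ by a sequence of hops, each of distance at most $\rho$ and each starting at a vertex of $S$.

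Each vertex has a prize $\pi_v\ge0$, which is infinite on $S$.

**Algorithm Grow-Shares:**

1. Make each vertex $v$ a cluster, and give it $\pi_v$ units of money. Phase $i=0,1,\dots$ lasts for time $\Delta_i=(1+\delta)^i/(2n)$. Stop after the first phase that ends at time $\rho$ or later.
2. At the start of phase $i$, bill $2\Delta_i$ to each cluster other than that of $r$. Its vertices pay in order of index until the bill is settled or their money is gone. The cluster of $r$ and the clusters that pay in full are the *sources* of the phase. The others are *idle*.
3. During the phase, a cluster is *active* if it contains a source. An edge between different clusters gains load at a rate equal to the number of its ends in active clusters. When such an edge has an active end and its load equals its length, record it and merge its two clusters.
4. The share $w_v$ is the total amount paid by $v$.

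**Theorem 1** *Algorithm* **Grow-Shares** *runs in NC and returns shares with $w_r=0$ and $w_v\le\min(\pi_v,6\rho)$. They have the following properties.*

*(a) Every connected subgraph $C$ containing $r$ has $w(C)\le2(1+\delta)\operatorname{len}(C)+1$. Every closed walk $C$ through $r$ has $w(C)\le(1+\delta)\operatorname{len}(C)+1$. Here $w(C)$ counts each vertex once.*

*(b) Given any set $Z\ni r$, one can find in NC a forest $F$ on a vertex set $U\supseteq S\cup Z$, with one vertex of $Z$ in each component, such that*
$$\operatorname{len}(F)+\pi(V\setminus U)\le w(V\setminus Z).$$

The theorem is the combination of the next three lemmas.

**Lemma 1** *The algorithm runs in NC, the recorded edges form a spanning tree, and $w_v\le6\rho$.*

**Lemma 2** *The shares satisfy (a).*

**Lemma 3** *The shares satisfy (b).*

One observation is used repeatedly. An idle cluster has no money left. Hence a vertex that pays in phase $i$ belonged to a source in every earlier phase.

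**Proof of Lemma 1.** There are $O(\log(n\rho)/\delta)$ phases. To simulate one, contract the current clusters and let $s(e)$ be the length of $e$ minus its load. Let $a(v)$ be the $s$-distance from the sources to $v$. Measuring time from the start of the phase, $v$ becomes active at time $a(v)$. Since $|a(u)-a(v)|\le s(uv)$, the edge $uv$ becomes eligible for a merge at time
$$\bigl(a(u)+a(v)+s(uv)\bigr)/2,$$
unless its ends have been merged already. The recorded edges are therefore a minimum spanning forest, with respect to these times, of the edges whose time is at most $\Delta_i$. The new loads follow from $a$. So a phase needs one shortest-path computation and one spanning forest computation.

Vertices of $S$ are always active. By induction along a shortest path, a vertex at distance $x$ from $u\in S$ is in the cluster of $u$ by time $x$. By (H), a single cluster remains at time $\rho$.

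A phase that starts at time $\tau<\rho$ lasts $\Delta_0+\delta\tau$. So the process ends by time $3\rho$, and no vertex pays more than $6\rho$. ∎

**Proof of Lemma 2.** At most 1 is paid in phase 0. For $i\ge1$, let $n_i$ be the number of clusters in which a vertex of $C$ pays at the start of phase $i$. The vertices of $C$ pay at most $2n_i\Delta_i$ in that phase.

Pick one such payer in each of these clusters. Throughout phase $i-1$, the chosen vertices lay in $n_i$ different active clusters, none containing $r$. An edge of $C$ leaves each of them. So the edges of $C$ gained load at least $n_i\Delta_{i-1}$ in phase $i-1$. A closed walk crosses the boundary of each cluster at least twice, so it gained twice as much, counting edges with multiplicity. Loads never exceed lengths, and $\Delta_i=(1+\delta)\Delta_{i-1}$. Summing over $i$ proves (a). ∎

**Proof of Lemma 3.** Order the recorded edges by phase, and within a phase by time. Contract $Z$, take the minimum spanning tree of the recorded edges in this order, and root it at $Z$. At any moment of the growth, the edges of this tree recorded so far connect each cluster that avoids $Z$. They also connect every vertex of the remaining clusters to $Z$.

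Now run through the phases from last to first. In *step $i$*, delete each edge recorded in phase $i$ or later whose current subtree lies entirely in idle clusters of phase $i$. Delete the subtree with it. A step takes one computation of subtree sums. Let $F$ and $U$ be what remains. Deleted vertices have spent all their money, so $S\subseteq U$ and $w(V\setminus U)=\pi(V\setminus U)$. It remains to prove that $\operatorname{len}(F)\le w(U\setminus Z)$.

At any moment of the growth, form a *quotient tree* by contracting the clusters, with those that meet $Z$ forming one root node. Consider the quotient for the start of phase $i$. Steps with index at least $i$ delete whole nodes of it, and after step $i$ every non-root leaf is a source. Steps with smaller index cannot delete a vertex that pays in phase $i$. They therefore delete no leaf of this quotient, and so none of its edges.

Now fix a moment inside phase $i$ at which no merge occurs, and take the quotient of $F$ at that moment. An inactive non-root node is an idle cluster of phase $i$, so its degree is at least 2. If there are $h$ active non-root nodes, the degrees of these nodes and of the root therefore sum to at most $2h$. The edges of $F$ gain load at rate at most $2h$.

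Each of these $h$ nodes contains a source of phase $i$ that avoids $Z$. The vertices that paid for this source are in $U$. Indeed, steps with index at most $i$ cannot delete them, and a step with larger index would have deleted the whole node. Hence the load gained by $F$ in phase $i$ is at most the amount paid by $U\setminus Z$ in that phase. Every edge of $F$ ends with load equal to its length, and the claim follows. ∎

Theorem 1 already gives a constant ratio for one quota, by the argument of [Gar96, CRW04]. We will need a version that competes with a random solution.

**Theorem 2** *Let lengths be as above, with every vertex within distance $\rho$ of $r$. Let $q$ be a value function and let $2Q$ be an integer. Suppose that some random connected subgraph containing $r$ has expected length at most a given $B$ and expected value at least $Q$. Then one can find in NC a rooted tree of value at least $Q$ and length at most $4(1+\delta)^2B+\rho+4$. If the random solution is a closed walk through $r$, the leading 4 becomes 2.*

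**Proof.** Assume $q(r)<Q$. Apply Theorem 1 with $S=Z=\{r\}$ and prizes $\lambda q$. For the random solution $C$ we have $w(V)\le w(C)+\lambda q(V\setminus C)$. Taking expectations, the resulting tree satisfies
$$\operatorname{len}(F)-\lambda\bigl(q(U)-Q\bigr)\le B',\tag{1}$$
where $B'=2(1+\delta)B+1$, or $B'=(1+\delta)B+1$ for walks.

If $\lambda q(V)<1$, then $\operatorname{len}(F)<1$ and $U=\{r\}$. If $\lambda>2B'$, then (1) forces $q(U)\ge Q$. So there are consecutive powers $\lambda_1<\lambda_2$ of $1+\delta$ whose trees $F_1,F_2$ have values $y_1<Q\le y_2$. Write $Q=(1-b)y_1+by_2$. Add the two instances of (1) with weights $(1+\delta)(1-b)$ and $b$. The value terms cancel, leaving
$$(1-b)\operatorname{len}(F_1)+b\operatorname{len}(F_2)\le(1+\delta)B'.$$

If $b\ge1/2$, return $F_2$. Otherwise, on an Euler tour of $F_2$, mark one occurrence of each vertex outside $F_1$. A random arc covering a $b$ fraction of the tour has expected marked value at least $b(y_2-y_1)=Q-y_1$. Find the best arc by prefix sums, join it to $r$, and add it to $F_1$. In both cases the length is at most $2(1+\delta)B'+\rho$. ∎

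We now lower the ratio to $2+\epsilon$ and admit several quotas.

**Theorem 3** *For fixed $t$ and $\epsilon>0$, the $t$-quota tree problem has a $(2+\epsilon)$-approximation in NC. In particular, so does the $k$-MST problem.*

The proof uses constants $\gamma\gg\eta>0$ with integer reciprocals, and we take $\delta=\gamma$. Constants hidden in $O(\cdot)$ and $\Omega(\cdot)$ depend only on $t$. Each guess below has polynomially many possibilities. All are tried in parallel, and the shortest feasible answer is returned.

*Preparing the graph.* Let OPT be an optimal tree. An optimum of length zero is found from the components of the zero-length edges. Otherwise guess $L_0$ with $\operatorname{len}(\mathrm{OPT})\le L_0\le(1+\gamma)\operatorname{len}(\mathrm{OPT})$, and delete all edges longer than $L_0$. Replace each remaining edge, of length $\ell$ say, by a path of $\lfloor \ell n/(\eta L_0)\rfloor+1$ unit edges whose inner vertices have no value. Then OPT has length at most $L=(1/\eta+2)n$. A tree of length $\alpha L$ in the new graph gives one of length at most $\alpha(1+2\eta)L_0$ in the original.

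Put $\rho=n\le\eta L$. Guess the set $S$ consisting of $r$ and every $\rho$-th vertex on an Euler tour of OPT. It has $O(1/\eta)$ members. Discard all vertices farther than $\rho$ from $S$. The remaining graph contains OPT and satisfies (H). We will use the following consequence.

> **(J)** A subgraph that contains $S$ and has $j+1$ components can be made connected at cost at most $j\rho$.

To see this, follow the hops from $r$ to a vertex in another component. The first hop to leave the component of $r$ joins two components.

*Choosing prices.* Define the *excess* of a vertex set by $x_i(U)=q_i(U)-Q_i+\frac12$. The set is feasible exactly when the vector $x(U)$ is non-negative. Let $e_i^*\ge\frac12$ be the largest $i$-th excess of a rooted tree of length at most $3L$. Guess a power of two $e_i$ with $e_i\le e_i^*<2e_i$. Every rooted tree $T$ then satisfies
$$x_i(T)\le O\bigl(1+\operatorname{len}(T)/L\bigr)\,e_i.\tag{2}$$
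Indeed, its Euler tour splits into $\lceil2\operatorname{len}(T)/L\rceil$ walks of length at most $L$. Each can be joined to OPT within total length $3L$, so each has value at most $e_i^*$ outside OPT.

Let $\Lambda$ be the set of price vectors $\lambda$ with
$$\lambda_i\in\{\,j\gamma^2L/e_i:\ j=0,1,\dots,\gamma^{-3}\}.$$
Its size is constant. For each $\lambda\in\Lambda$, run **Grow-Shares** with prizes $\sum_i\lambda_iq_i(v)$ outside $S$, obtaining shares $w^\lambda$. Let $F_\lambda(Z)$ and $U_\lambda(Z)$ be the forest and vertex set of Theorem 1(b). Define the *gap*
$$G_\lambda(Z)=w^\lambda(V\setminus Z)-\lambda\cdot x(V).$$
Theorem 1(b), and the fact that shares do not exceed prizes, give respectively
$$\operatorname{len}(F_\lambda(Z))-\lambda\cdot x(U_\lambda(Z))\le G_\lambda(Z),\tag{3}$$
$$w^\lambda(U\setminus Z)\ge G_\lambda(Z)+\lambda\cdot x(U)\qquad\text{for every }U\supseteq S.\tag{4}$$
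Gaps can only fall as $Z$ grows. By (4) for OPT and Theorem 1(a), they start at
$$G_\lambda(\{r\})\le w^\lambda(\mathrm{OPT})\le(2+O(\gamma))L.\tag{5}$$

We follow all the gaps through one potential,
$$\Phi(Z)=\theta\ln\sum_{\lambda\in\Lambda}e^{G_\lambda(Z)/\theta},\qquad\theta=\frac{\gamma^2L}{\ln|\Lambda|}.$$
With $G(Z)=\max_\lambda G_\lambda(Z)$ we have $0\le G\le\Phi\le G+\gamma^2L$. The first inequality holds because $0\in\Lambda$.

*Cutting a forest into pieces.* Fix a rational $\sigma\in[\gamma\theta/6,\gamma\theta/3]$. Give each vertex outside $Z$ the *size* $1+\sum_\lambda w^\lambda_v$. This is at most $1+6|\Lambda|\rho$, which is at most $\sigma$ when $\eta$ is small. A *piece* of a tree rooted at the contracted set $Z$ is a set of non-root vertices, of total size at most $3\sigma$, whose parent edges form a connected subgraph. Its length is the length of these edges.

**Lemma 4** *If the non-root vertices of such a tree have total size $M$, they can be partitioned in NC into $O(1+M/\sigma)$ pieces.*

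**Proof.** List the vertices in preorder. Mark the root and each vertex at which the running total of sizes reaches a new multiple of $\sigma$. Close the marks under lowest common ancestors. There are $O(1+M/\sigma)$ marks, and any unmarked interval of the list has size less than $\sigma$.

For each marked non-root $v$, form a piece from $v$ and, if its parent is unmarked, the component of unmarked vertices containing that parent. No other mark lies directly below this component, so it occupies at most two unmarked intervals. The remaining vertices form unmarked subtrees hanging from marks. Make each maximal run of consecutive sibling subtrees a piece. A run is one unmarked interval, and there are at most twice as many runs as marks. ∎

The algorithm uses a constant $N$, fixed below, that depends only on $\gamma$ and $t$. We choose $\eta$ last, so that $(N+t)\rho\le\gamma L$.

**Algorithm Buy-Pieces:**

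1. Start with the bought graph consisting of $r$ alone. Let $Z$ always denote its vertex set.
2. Compute $F_\lambda(Z)$ for all $\lambda\in\Lambda$ and cut each into pieces. Either choose a piece, buy its edges and repeat this step, or go on to Step 3. Explore in parallel all sequences of at most $N$ choices.
3. Add the shortest of the forests $F_\lambda(Z)$, and connect the result by (J).
4. Contract the result into $r$. For each $i$, apply Theorem 2 with $Q=Q_i-\frac12$ and $B=10\gamma L$, and add the tree found. Output a spanning tree of the union.

A purchase creates at most one new component, so (J) costs at most $N\rho$. The search has constant depth and polynomial branching, so it runs in NC. We must show that one of its branches is good.

For the next two lemmas, suppose that at most $N$ pieces, of total length at most $3L$, have been bought. By (J), each $U_\lambda(Z)$ then lies in a rooted tree of length at most
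$$\operatorname{len}(F_\lambda(Z))+4L.\tag{6}$$

**Lemma 5** *There is a distribution on the forests $F_\lambda(Z)$ whose expected length $\bar c$ and expected excess $\bar x$ satisfy*
$$\bar c-\lambda\cdot\bar x\le G(Z)+O(\gamma^2)L\qquad\text{for all }\lambda\in\Lambda.$$
*In particular, $\bar c\le3L$ and $\bar x_i\ge-3\gamma e_i$ for all $i$.*

**Lemma 6** *If $\bar c\ge\gamma L$, some piece $P$ offered in Step 2 lowers $\Phi$ by at least $(1-O(\gamma))\operatorname{len}(P)+\nu L$. Here $\nu>0$ depends only on $\gamma$ and $t$.*

**Proof of Lemma 5.** Take any real vector $\lambda$ in the box $\prod_i[0,L/(\gamma e_i)]$, and round it up to $\lambda'\in\Lambda$. Let $c$ and $x$ be the length and excess of $F_{\lambda'}(Z)$. By (2) and (6), $(\lambda'-\lambda)\cdot x\le O(\gamma^2)(L+c)$. Together with (3) this gives
$$(1-O(\gamma^2))\,c-\lambda\cdot x\le G+O(\gamma^2)L.$$
The left side is affine in $\lambda$. By the minimax theorem, one distribution satisfies this inequality in expectation for every $\lambda$ in the box.

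By (5) and for small $\gamma$, the choice $\lambda=0$ gives $\bar c\le3L$. This yields the stated inequality. For the last claim take $\lambda_i=L/(\gamma e_i)$ and all other prices zero. ∎

**Proof of Lemma 6.** Let $\mu_\lambda$ be the probability vector proportional to $e^{G_\lambda/\theta}$, and put $\bar w=\sum_\lambda\mu_\lambda w^\lambda$. The difference $\Phi-\sum_\lambda\mu_\lambda G_\lambda$ is $\theta$ times the entropy of $\mu$, so
$$\sum_\lambda\mu_\lambda G_\lambda\ge\Phi-\gamma^2L.\tag{7}$$
Let $U$ be the vertex set of the random forest from Lemma 5. By (4), (7) and that lemma,
$$\mathbb E\,\bar w(U\setminus Z)\ge\bar c-O(\gamma^2)L\ge(1-A\gamma)\bar c+\gamma^2L$$
for a constant $A=O(1)$. The second inequality uses $\bar c\ge\gamma L$.

By (6) and Theorem 1(a), the expected size of $U\setminus Z$ is $O(|\Lambda|L)$. So the expected number of pieces is $O(|\Lambda|L/\sigma)$. By averaging, some piece has
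$$\bar w(P)\ge(1-A\gamma)\operatorname{len}(P)+\Omega(\gamma^2\sigma/|\Lambda|).$$

Buying $P$ lowers each $G_\lambda$ by at least $w^\lambda(P)$, and $w^\lambda(P)\le3\sigma\le\gamma\theta$. For $0\le z\le\gamma$ we have $e^{-z}\le1-(1-\gamma)z$. Hence $\Phi$ falls by at least
$$-\theta\ln\bigl(1-(1-\gamma)\bar w(P)/\theta\bigr)\ge(1-\gamma)\,\bar w(P).\tag{8}$$
Since $\sigma/L$ is bounded below in terms of $\gamma$ and $t$, the lemma follows. ∎

**Proof of Theorem 3.** Set $N=\lceil3/\nu\rceil$. Follow the branch that buys the piece of Lemma 6 for as long as $\bar c\ge\gamma L$. The potential starts at no more than $(2+O(\gamma))L$ and stays non-negative. By induction, this branch makes fewer than $N$ purchases, of total length at most
$$(1+O(\gamma))\,\Phi(\{r\})\le3L.$$
So the hypotheses of Lemmas 5 and 6 hold throughout.

When the branch stops, $\bar c<\gamma L$. Step 3 therefore costs at most $\gamma L+N\rho$. The set contracted in Step 4 contains $S\cup Z$. After the contraction, every vertex is within $\rho$ of the root, and each forest $F_\lambda(Z)$ is connected.

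Fix $i$. With probability $3\gamma$ take the tree that defines $e_i^*$, and otherwise take the random forest of Lemma 5. The expected length is at most $10\gamma L$. The expected $i$-th excess is at least $3\gamma e_i^*-3\gamma e_i\ge0$. Thus Theorem 2 applies, and it meets quota $i$ at cost $O(\gamma)L$.

The output meets all quotas and has length at most
$$\Phi(\{r\})+O(\gamma)L.\tag{9}$$
By (5) this is at most $(2+O(\gamma))L$. Choosing $\gamma$ small in terms of $\epsilon$ and $t$ completes the proof. ∎

## 3 Extensions of the basic algorithm

### 3.1 Quota-driven and prize-collecting salesmen

Doubling the tree of Theorem 3 would suggest a ratio of 4. The bound for closed walks in Theorem 1(a) saves a factor of two.

**Theorem 4** *For fixed $t$ and $\epsilon>0$, the $t$-quota tour problem has a $(2+\epsilon)$-approximation in NC. The same holds if missed vertices also carry non-negative integer penalties, and hence for the PCTSP of [Bal89] on undirected graphs with revisits allowed.*

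**Proof.** Let OPT now be an optimal closed walk. We may assume that it traverses at most $2n$ edges. Otherwise the edges outside a spanning tree of the walk contain a cycle, which can be removed. The graph can therefore be prepared as before, with $S$ chosen along the walk.

The only change in the analysis is that (5) improves to $(1+O(\gamma))L$. By (9), **Buy-Pieces** finds a feasible tree of length $(1+O(\gamma))L$. We return its Euler tour.

With penalties, guess an upper bound on the penalty paid by OPT that is correct within a factor $1+\epsilon$. Paying no more than this bound is one additional quota, whose values are the penalties. We obtain a tour of at most $2+\epsilon$ times the length of OPT that pays at most $1+\epsilon$ times its penalty. ∎

In a metric, repeated visits can be removed by shortcutting.

### 3.2 Nearly linear work

The work in Theorem 3 is a polynomial of high degree. Theorem 2 avoids the enumeration, and its only expensive step is the computation of exact distances. We replace that step by the following fact. It combines the approximate shortest-path algorithm of [RGH+22] with the reduction of [RHM+23].

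**Fact 1** *Given an undirected graph with positive, polynomially bounded integer lengths $\ell$, a source and $\xi>0$, one can deterministically compute lengths $\ell\le\ell'\le(1+\xi)\ell$ together with the exact $\ell'$-distances from the source. This takes time $\mathrm{poly}(\log n,1/\xi)$ and work $m\cdot\mathrm{poly}(\log n,1/\xi)$.*

**Theorem 5** *For polynomially bounded integer lengths and values, the one-quota tree and tour problems have deterministic $(5+\epsilon)$-approximations with time $\mathrm{poly}(\log n,1/\epsilon)$ and work $m\cdot\mathrm{poly}(\log n,1/\epsilon)$.*

**Proof.** Assume that the optimum is positive, and let $\delta$ be a small multiple of $\epsilon$. Multiply each length by $\lceil n/\delta\rceil$ and add 1. This distorts the optimum by a factor $1+O(\delta)$ and makes additive constants negligible. Guess an upper bound $L$ on the optimum within a factor $1+\delta$. Put $\rho=(1+\delta)L$ for trees and $\rho=(1+\delta)L/2$ for tours. Use Fact 1 to discard the vertices whose computed distance from $r$ exceeds $\rho$. This retains OPT, and it supplies a path of length at most $\rho$ to each remaining vertex.

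Run **Grow-Shares** until time $2\rho$, and let $K$ be the number of phases. Before each phase, round the quantities $s(e)$ up to positive multiples of $\delta/K$. Then apply Fact 1 with $\xi=\delta/K$, identifying all the sources. Regard both changes as lengthening the edges. Lengthening an unrecorded edge does not affect earlier merges. The result is therefore an exact run for lengths that are at most $1+O(\delta)$ times the true ones. So Theorem 1(a) and (b) hold, with $O(\delta)$ in place of $\delta$.

Theorem 2 needs $O(\log(n/\delta)/\delta)$ such runs. All its other operations are spanning forests, sorting, prefix sums and Euler tours, which take nearly linear work. For trees the resulting length is at most $(4+1+O(\delta))L$. For tours we get a tree of length at most $(2+\frac12+O(\delta))L$ and double it. ∎

### 3.3 Below 2 in sequential time

The pieces need not come from our own forests. The next fact is Theorem 2 of [GHJ+26], with the prizes rescaled.

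**Fact 2** *Fix a rational $\beta$ with $2\sqrt2-1<\beta<2$. Given non-negative rational prizes $p$ with $p_r=0$, one can find in deterministic polynomial time a rooted tree $H$ such that every rooted tree $T$ satisfies $p(H)-\operatorname{len}(H)\ge p(T)-\beta\operatorname{len}(T)$.*

**Theorem 6** *For every fixed $t$, the $t$-quota tree problem has a deterministic polynomial-time $1.993$-approximation.*

**Proof.** By (4) and (7), $\bar w(\mathrm{OPT}\setminus Z)\ge\Phi-\gamma^2L$. While $\Phi>\beta L$, apply Fact 2 with zero prizes on $Z$ and
$$p_v=\frac{(\beta+\gamma)L}{\Phi-\gamma^2L}\,\bar w_v\qquad(v\notin Z).$$
Rounding these prizes up by a factor of at most $1+\gamma$ makes them rational and affects only the $O(\gamma)$ terms below. The tree returned has $p(H)\ge\operatorname{len}(H)+\gamma L$.

Contract $Z$, take a spanning tree of $H$, and offer its pieces in Step 2. By Theorem 1(a) and Lemma 4, there are $O(|\Lambda|(\operatorname{len}(H)+L)/\sigma)$ of them. The quantities $p(P)-(1-\gamma)\operatorname{len}(P)$ sum to at least $\gamma(\operatorname{len}(H)+L)$. So one piece has
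$$p(P)\ge(1-\gamma)\operatorname{len}(P)+\Omega(\gamma\sigma/|\Lambda|).$$
By (8), buying it lowers $\Phi$ by some amount $D\ge\nu L$, after a suitable decrease of the constant $\nu$. Moreover,
$$\operatorname{len}(P)\le(1+O(\gamma))\,\frac{\beta L}{\Phi}\,D.$$

These purchases take $\Phi$ from at most $(2+O(\gamma))L$ down to $\beta L$ or below. The last one costs at most $3\sigma$. Comparing the others with the integral of $\beta L/\Phi$, the total is at most $\beta L\ln(2/\beta)+O(\gamma)L$. From there, the proof of Theorem 3 finishes at cost $\beta L+O(\gamma)L$.

The ratio is therefore $\beta(1+\ln(2/\beta))+O(\gamma)$. Its main term tends to $1.9924\ldots$ as $\beta$ tends to $2\sqrt2-1$. ∎

## 4 A hard example for our method

The factor 2 in Theorem 1(a) cannot be lowered by any choice of shares. Take a star with $k$ unit edges whose root is a leaf. Give the leaves infinite prizes and the center prize zero. Suppose that shares $w\le\pi$ satisfy property (b). For a non-root leaf $v$, let $Z$ consist of all the other leaves. Joining $v$ to $Z$ costs 2 and the center has no share, so $w_v\ge2$. The shares thus total at least $2(k-1)$, while the star has length $k$. This is why Section 3.3 needs pieces from another source.

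The assumption that $t$ is fixed cannot be dropped either. Given a set cover instance, make each set a leaf of a unit star rooted at its center. Make each element a quota of 1, with value 1 on the sets that contain it. Feasible trees are then exactly the covers. So if $t$ is part of the input, no constant ratio is possible unless P = NP [RS97].

## 5 Open questions

Can the $k$-MST be approximated below 2 in NC? A parallel version of Fact 2 with any $\beta<2$ would suffice, since the rest of the proof of Theorem 6 runs in NC.

It would also be good to have the ratio of Theorem 3 with the work of Theorem 5. The main obstacle is the guessed set $S$, which keeps the cost of joining the pieces small.

Finally, is a fixed number of quotas any harder to approximate than one?
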